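# Asynchronous Byzantine-Resilient Multi-Agent Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Su and Vaidya studied scalar convex costs in synchronous directed networks that satisfy a reduced-graph condition. They showed that the good agents can approach the minimizers of convex combinations of their costs in which at least γ weights are at least β. We remove synchrony. Under the weaker 3-reach condition, which is necessary, our algorithm tolerates arbitrary finite delays and drives all good estimates to one common point. It attains β = 1/(γ+1) with the largest γ that any deterministic algorithm, even a synchronous one, can guarantee on the given graph.**

**Asynchrony does have a price if the agents must commit to an answer of prescribed accuracy. For scalar costs on a bounded interval and a known graph, we determine the best γ for this task exactly. It can stay bounded while the γ attainable in the limit grows linearly with the network. Finally, for a compact domain in any dimension and a known graph, we show by an inefficient algorithm that every (β,γ) guarantee achievable in the limit by a deterministic synchronous algorithm is achievable asynchronously.**

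## I. Introduction

Consider $n$ networked agents with convex local costs $f_i$. An unknown set $\mathcal A$ of $\phi\le b$ agents is Byzantine. The average of the good costs cannot be minimized in general. Su and Vaidya [1] therefore ask for a point of $X(\beta,\gamma)$, the set of minimizers of convex combinations of the good costs with at least $\gamma$ weights of size at least $\beta$.

Their main result [1, Theorem 3] assumes scalar costs, synchronous rounds and Assumption 1 below. It states that the distance from each good estimate to $X(\widetilde\beta,\widetilde\gamma)$ tends to zero, where

$$\widetilde\gamma=\min_{i\notin\mathcal A}(d_i+1-\phi_i-b),\qquad \widetilde\beta=\min\Big\{\frac1{2\max_{i\notin\mathcal A}(d_i+1-\phi_i-b)},\frac1{n-\phi}\Big\}.$$

Here agent $i$ has $d_i$ incoming neighbors, of which $\phi_i$ are faulty.

Their algorithm treats a missing message as evidence of a fault. Without synchrony, a silent agent may instead be good and slow. The usual remedy is to proceed without the $b$ slowest neighbors, which discards more good costs and calls for a denser graph. We show that neither loss is needed for convergence. Our contributions, all for deterministic algorithms, are as follows.

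- For scalar costs and arbitrary finite delays, we obtain convergence to a single point of $X(\frac1{\kappa+1},\kappa)\subseteq X(\widetilde\beta,\widetilde\gamma)$ under the 3-reach condition (Theorem 3). The graph parameter $\kappa$ is defined in (1). Neither the condition nor $\kappa$ can be improved, even with synchrony (Theorem 1).
- This algorithm sends $n^{O(b)}$ messages per link for each point at which gradients are evaluated. Under Assumption 1, a variant with $n+2$ such messages attains $(\frac1{\widetilde\gamma+1},\widetilde\gamma)$ asynchronously (Corollary 1).
- If the agents must commit to an answer, the optimal $\gamma$ is a second parameter $\rho$. We prove this for scalar costs on a bounded interval and a known graph (Theorems 1 and 4).
- For a compact domain in any dimension and a known graph, synchronous and asynchronous algorithms achieve the same guarantees in the limit, when computation is unrestricted (Theorem 5).

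## II. Related Work

**Byzantine-resilient consensus:** Tseng and Vaidya [5] characterized the directed graphs that admit synchronous exact consensus. Sakavalas, Tseng and Vaidya [6] restated their condition as 3-reach and proved it tight for asynchronous approximate consensus. We use reach sets, and the device of running one thread per candidate fault set, from these works. The memoryless asynchronous iterations of [7] need a condition stronger than Assumption 1, including $n>5b$. For vector consensus with termination on complete graphs, asynchrony raises the threshold from $n>\max\{3,d+1\}b$ to $n>(d+2)b$ [8].

The idea that revisable outputs can escape asynchronous impossibility results appears in the stabilizing consensus of Angluin, Fischer and Jiang [9]. Our flags adapt Bracha's echo amplification [10], and their local version resembles federated voting [11]. Our simulation arguments follow the method of Fischer, Lynch and Merritt [12].

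**Distributed optimization:** The closest results are [1]–[4]. The bound $\gamma\le n-\phi-b$, with matching synchronous algorithms for complete graphs, is in [2]. Partial extensions to asynchronous complete networks are discussed in [3]. For synchronous directed networks, [4] attains $\gamma$ equal to the smallest size of a source component of a reduced graph, with exponentially small $\beta$. Other work guarantees convergence to the convex hull of the local minimizers [13], convergence to a bounded region [14], exact optimality under redundant costs [15], or approximate stationarity in asynchronous complete networks [16].

## III. Problem Formulation

### A. Network Model

The agents $\mathcal V=\{1,\dots,n\}$ communicate over a directed graph $G$. We assume $b\ge1$ and $n\ge3b+1$. Agent $i$ knows $n$, $b$, its identity, its set $\mathcal N_i$ of incoming neighbors, and the link on which each message arrives. It knows $G$ only where we say so. To *announce* is to send on all outgoing links.

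An asynchronous execution is a sequence of events, each a step of an agent or a message delivery. In an event, the agent performs all actions that become enabled and sends finitely many messages. Every good agent takes infinitely many steps, and every message between good agents is eventually delivered.

We measure time in *epochs*. An epoch ends as soon as every good agent has taken a step in it and all messages sent between good agents in earlier epochs have been delivered. Every epoch is finite, but the agents cannot observe epochs.

### B. Fault Model

Faulty agents behave arbitrarily, and the adversary also controls the schedule. A *fault set* is a set of at most $b$ agents. The letters $A,B,C,F$ always denote fault sets, and $\mathcal A$ is the actual one.

A *reduced graph* is obtained by deleting a fault set and then up to $b$ further incoming edges at each remaining agent. The following is the condition of [1].

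**Assumption 1.** *In every reduced graph, some agent has a path to all the others.*

For $U\subseteq\mathcal V$, a nonempty set $T\subseteq\mathcal V\setminus U$ is *$U$-closed* if $\mathcal N_u\subseteq T\cup U$ for all $u\in T$. For $i\notin U$, the set $R_i(U)$ of agents with a path to $i$ in $G-U$ is $U$-closed. The 3-reach condition of [6] can be stated as follows.

**Assumption 2.** *For all $A,B,C$, every $(A\cup B)$-closed set meets every $(A\cup C)$-closed set.*

Under Assumption 2, if $|U|\le2b$, then any two $U$-closed sets meet, and their intersection is $U$-closed. Hence there is a smallest one, $S(U)$. Define the positive integers

$$\kappa(A)=\min_B|S(A\cup B)|,\qquad \rho(A)=\min_{F,B}|S(F\cup A)\cap S(F\cup B)|.\tag{1}$$

### C. Byzantine-Resilient Multi-Agent Optimization

Let $\mathcal X\subseteq\mathbb R^d$ be closed and convex with nonempty interior. We take $d=1$ unless stated otherwise. As in [1], each cost is *admissible*: it is convex and differentiable, its gradient is $L$-Lipschitz and bounded by $L$, and its set of minimizers on $\mathcal X$ is nonempty and compact.

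A probability vector $\alpha$ on $\mathcal V\setminus\mathcal A$ is *$(\beta,\gamma)$-admissible* if at least $\gamma$ of its entries are at least $\beta$. Thus $X(\beta,\gamma)$ is the union of $\arg\min_{\mathcal X}\sum_u\alpha_uf_u$ over such vectors.

**Definition 1.** A *specification* assigns $\beta_A>0$ and an integer $\gamma_A\ge1$ to each fault set $A$.

- An algorithm *achieves* it if, in every execution, the good estimates approach each other and approach $X(\beta_{\mathcal A},\gamma_{\mathcal A})$.
- An algorithm *$\varepsilon$-certifies* it if, in every execution, each good agent eventually commits irrevocably to a value, and these values are within $\varepsilon$ of each other and of $X(\beta_{\mathcal A},\gamma_{\mathcal A})$. Agents may keep communicating after they commit.

**Theorem 1.** *The following hold for deterministic algorithms, even if they know $G$.*

*(a) In any dimension, if a synchronous algorithm achieves some specification, then Assumption 2 holds.*

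*(b) If a synchronous algorithm achieves a specification, then $\gamma_A\le\kappa(A)$ for every $A$.*

*(c) Suppose Assumption 2 holds. If a specification can be $\varepsilon$-certified asynchronously for every $\varepsilon>0$, then $\gamma_A\le\rho(A)$ for every $A$.*

Parts (a) and (b) also bind asynchronous algorithms, which can be run in lockstep. The proof is in Section VI-D.

## IV. Preliminaries

### A. Valid Global Objectives

Admissible costs have bounded sublevel sets, so their sums have nonempty compact sets of minimizers. For $1\le k\le n-\phi$, let $Y(k)=[y_-(k),y_+(k)]$ be the convex hull of the minimizers of all sums $\sum_{u\in T}f_u$, where $T$ consists of at least $k$ good agents. For such a $T$ and an interior point $q$ of $\mathcal X$, convexity gives

$$\sum_{u\in T}f_u'(q)\le0\ \Rightarrow\ q\le y_+(k),\qquad \sum_{u\in T}f_u'(q)\ge0\ \Rightarrow\ q\ge y_-(k).\tag{2}$$

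**Lemma 1.** *If $1\le\gamma\le k$, then $Y(k)\subseteq X(\frac1{\gamma+1},\gamma)$.*

*Proof.* Let $x\in Y(k)$. Each endpoint of $Y(k)$ minimizes an average of at least $k$ good costs. If $x$ lies strictly between the endpoints, these two averages have derivatives of weakly opposite signs at $x$, so a mixture of them has derivative zero. In all cases, $x$ minimizes a convex combination $\sum\alpha_uf_u$ with every $\alpha_u\le1/\gamma$. Hence $c=\sum\alpha_uf_u'(x)$ lies between the averages of the $\gamma$ smallest and the $\gamma$ largest good derivatives at $x$.

The $(\frac1{\gamma+1},\gamma)$-admissible vectors form the union of the convex sets

$$W_T=\{\alpha:\alpha_u\ge\tfrac1{\gamma+1}\text{ for all }u\in T\},\qquad |T|=\gamma.$$

If $T$ and $T'$ differ by one exchange, then $W_T$ and $W_{T'}$ share the uniform vector on $T\cup T'$. So the union is connected. It contains the uniform vector on every set of $\gamma$ good agents. By the intermediate value theorem, some admissible $\alpha'$ satisfies $\sum\alpha'_uf_u'(x)=c$. Optimality of $x$ depends only on this derivative. ∎

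### B. Byzantine Consensus

The following result is used only in Algorithm 2.

**Theorem 2** ([6, Theorem 4])**.** *Suppose $G$ is known and satisfies Assumption 2, and the inputs lie in a known bounded interval. For every $\varepsilon>0$, there is a deterministic asynchronous algorithm in which every good agent eventually outputs a value in the range of the good inputs, and these outputs differ by at most $\varepsilon$.*

Call a nonempty set $T\subseteq\mathcal V\setminus A$ *$A$-cohesive* if each member has at most $b$ incoming neighbors outside $T\cup A$.

**Proposition 1.** *Assumption 1 holds if and only if, for every $A$, any two $A$-cohesive sets meet. It implies Assumption 2, $\kappa(\mathcal A)\ge\widetilde\gamma$, and $\frac1{\kappa(\mathcal A)+1}\ge\widetilde\beta$.*

*Proof.* Two disjoint $A$-cohesive sets can both be cut off in one reduced graph, and then no agent reaches both. Conversely, a reduced graph in which no agent reaches all others has two strongly connected components without incoming edges. These are cohesive.

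An $(A\cup B)$-closed set is $A$-cohesive, which gives Assumption 2. An $(\mathcal A\cup B)$-closed set containing $i$ has at least $d_i+1-\phi_i-b$ members, so $\kappa(\mathcal A)\ge\widetilde\gamma$. Taking $B$ of size $b$ and disjoint from $\mathcal A$ gives $\kappa(\mathcal A)+1\le n-\phi$. ∎

Each $S(\mathcal A\cup B)$ contains the source component of a reduced graph, so $\kappa$ is also at least the value in [4]. If $G-U$ is strongly connected whenever $|U|\le2b$, then (1) gives $\kappa=n-\phi-b$ and $\rho=n-\phi-2b$. In other graphs the gap can be much larger.

**Example 1.** Take disjoint cliques $V_0$ and $V_1$ with $|V_0|=3b+1$ and $|V_1|>2b$. Add all edges from $V_0$ to $V_1$, and all edges from a fixed $2b$-set $N\subset V_1$ to $V_0$. An $A$-cohesive set misses at most $b$ of the at least $2b+1$ agents of $V_0\setminus A$, so Assumption 1 holds.

For $|U|\le2b$, the graph $G-U$ is strongly connected unless $U=N$, and $S(N)=V_0$. Hence, whenever $\phi<b$,

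$$\kappa(\mathcal A)=n-\phi-b,\qquad\widetilde\gamma\le4b+1,\qquad\rho(\mathcal A)\le3b+1.$$

## V. Asynchronous Byzantine-Resilient Optimization over Networks

We describe the scalar algorithms for $\mathcal X=[0,1]$. Bounded intervals reduce to this case by scaling, and unbounded ones are treated in Section VI-B. Agents store early messages and ignore malformed or repeated ones. Three procedures run in the background.

**Tables.** To *probe* $q\in(0,1)$, agent $i$ evaluates $f_i'(q)$ and does the following for each $U\not\ni i$ with $|U|\le2b$. Its level-0 table is $\{(i,f_i'(q))\}$. For $r=0,\dots,n-2$, it announces its level-$r$ table and waits for the level-$r$ tables of all agents in $\mathcal N_i\setminus U$. It merges these with its own, keeping one entry per agent, to form its level-$(r+1)$ table. The level-$(n-1)$ table, if it is ever formed, is $\tau_i(U,q)$. Waiting for one pair $(U,q)$ blocks nothing else.

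**Confirmation.** Let $P$ be a property that stays true at an agent once it becomes true. For each $B\not\ni i$, agent $i$ reaches *$B$-level* 0 when $P$ holds at $i$. It moves from $B$-level $r<n-1$ to $r+1$ once all agents in $\mathcal N_i\setminus B$ have announced $B$-level $r$. It announces each level it reaches. It *confirms* $P$ on reaching $B$-level $n-1$ for some $B$.

**Flags.** A flag is a label that agents may *raise*. For each flag, agent $i$ follows three rules.

1. It *echoes* the flag once it has raised it or holds a $B$-token for every $B\not\ni i$.
2. For each $B\not\ni i$, it obtains a *$B$-token* once it echoes or an agent in $\mathcal N_i\setminus B$ announces a $B$-token. It then announces that token.
3. It *accepts* the flag once it confirms the property "has echoed the flag".

> **Algorithm 1** (at good agent $i$)
>
> - The estimate $x_i$ is the largest $q$ whose flag $i$ has accepted, or $0$ if there is none.
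> - At its $t$-th step, for each $k=1,\dots,t$, agent $i$ probes the least multiple of $2^{-k}$ exceeding $x_i$, if that point is below $1$ and has not yet been probed.
> - It raises flag $q$ once the following holds: for every $B\not\ni i$ there is $C\not\ni i$ such that $\tau_i(B\cup C,q)$ is formed and its values have a negative sum.

The test is one-sided. Missing messages can postpone a move to the right, but they never cause a move past $Y(\kappa(\mathcal A))$. No agent has to decide whether a silent neighbor is faulty.

**Theorem 3** (main result)**.** *Suppose $d=1$ and Assumption 2 holds. In every asynchronous execution of Algorithm 1, the good estimates converge to a common point $x^\ast$, and*

$$x^\ast\in X\Big(\frac1{\gamma+1},\gamma\Big)\qquad\text{for all }1\le\gamma\le\kappa(\mathcal A).$$

*If $\mathcal X$ has finite length $D$, then after $e$ epochs every good estimate is within $D\,2^{-\lfloor e/(2n)\rfloor}$ of each of these sets.*

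By Proposition 1, this gives the guarantee of [1, Theorem 3] without synchrony. Since $\beta\le1/\gamma$ always, the weight is optimal up to the factor $\gamma/(\gamma+1)$.

Algorithm 1 does not need to know $G$, but it sends $n^{O(b)}$ messages per link for each probed point. Its *local variant* makes two changes.

- To probe $q$, agent $i$ only announces $f_i'(q)$. It sorts its own value and the $d_i$ values reported by its neighbors, reading missing ones as $+\infty$. It raises flag $q$ once the sum, with the $b$ smallest and $b$ largest values removed, is negative.
- It echoes a flag once it has raised it or $b+1$ incoming neighbors have announced an echo. Echoing is level 0. It moves from level $r<n$ to $r+1$ once all but at most $b$ incoming neighbors have announced level $r$. It announces each level and accepts at level $n$.

**Corollary 1.** *Under Assumption 1, Theorem 3 holds for the local variant with $\widetilde\gamma$ in place of $\kappa(\mathcal A)$. A good agent sends at most $n+2$ messages per link for each probed point.*

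The rate in Theorem 3 gives no stopping rule, because epochs are not observable. The next algorithm provides one. It knows $G$.

> **Algorithm 2** (at good agent $i$)
>
> Set $x_i[1]=1/2$. For $t=1,2,\dots$, with $q=x_i[t]$:
>
> 1. Probe those of $q$ and $q\pm2^{-t}$ that lie in $(0,1)$ and have not yet been probed.
> 2. Wait for some $F\not\ni i$ such that, for all $B\not\ni i$, the table $\tau_i(F\cup B,q)$ is formed and lists exactly $R_i(F\cup B)$, and these tables agree wherever they overlap.
> 3. For $B,C\not\ni i$, let $s(B,C)$ be the sum of the listed values over $R_i(F\cup B)\cap R_i(F\cup C)$. Set $z_i=q+2^{-t-1}$ if $\max_B\min_Cs(B,C)\le0$, and $z_i=q-2^{-t-1}$ otherwise.
> 4. Run a fresh instance of Theorem 2 with input $z_i$ and accuracy $2^{-t-1}$. Round its output down to a multiple of $2^{-t-1}$ to obtain $x_i[t+1]$. Keep serving earlier instances.

**Theorem 4.** *Suppose $\mathcal X$ is an interval of finite length $D$, and $G$ is known and satisfies Assumption 2. In every asynchronous execution of Algorithm 2, every good agent computes every $x_i[t]$. For each $t$, these values are within $D2^{-t}$ of each other and of $X(\frac1{\gamma+1},\gamma)$, for all $1\le\gamma\le\rho(\mathcal A)$.*

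Thus $\gamma_A=\rho(A)$ can be $\varepsilon$-certified with $O(\log(D/\varepsilon))$ gradient evaluations per agent. By Theorem 1(c), this value of $\gamma_A$ is optimal.

**Theorem 5.** *Let $d\ge1$, let $\mathcal X$ be compact, and let $G$ be known. If a deterministic synchronous algorithm achieves a specification, then so does a deterministic asynchronous algorithm with unrestricted local computation. Its messages are finite bit strings, and its good estimates converge to a common point.*

## VI. Main Analysis

We say that a conclusion follows *within $k$ epochs* if it holds by the end of epoch $e+k$ whenever the premise holds by the end of epoch $e$.

### A. Achievability of Consensus

**Lemma 2.** *If a good agent confirms $P$, then $P$ holds throughout an $(\mathcal A\cup B)$-closed set for some $B$. If $P$ holds at all good agents, then they all confirm it within $n-1$ epochs.*

*Proof.* Suppose good agent $i$ has reached $B$-level $n-1$. By induction on $r$, an agent at distance $r$ to $i$ in $G-(\mathcal A\cup B)$ has reached $B$-level $n-1-r$. So $P$ holds on $R_i(\mathcal A\cup B)$. For the second claim, all good agents reach $\mathcal A$-level $r$ within $r$ epochs. ∎

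**Lemma 3.** *Under Assumption 2, every flag has the following properties. The same holds for the local flags under Assumption 1.*

*(F1) If a good agent accepts it, then a good agent has raised it.*

*(F2) If all good agents raise it, then they all accept it within $n$ epochs.*

*(F3) If one good agent accepts it, then they all do within $2n-1$ epochs.*

*Proof.* A good agent that accepts has echoed. Consider the first good agent to echo. If it did not raise the flag, it held an $\mathcal A$-token. This token traces back through good agents to an earlier good echo, a contradiction. This proves (F1). Lemma 2 gives (F2).

For (F3), Lemma 2 gives an $(\mathcal A\cup C)$-closed set $T$ whose members have all echoed. For each good $i$ and each $B\not\ni i$, the set $R_i(\mathcal A\cup B)$ meets $T$. So a $B$-token reaches $i$ along a path in $G-(\mathcal A\cup B)$ within $n-1$ epochs. Then all good agents have echoed, and Lemma 2 applies again.

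For the local flags, (F1) holds because any $b+1$ neighbors include a good one. Property (F2) holds because all but at most $b$ neighbors are good.

For (F3), let $T_r$ be the set of good agents that have reached level $r$ when some good agent accepts. The sets $T_0\supseteq\dots\supseteq T_n$ are nonempty, so $T_r=T_{r+1}$ for some $r$. This set is $\mathcal A$-cohesive. The good agents that have not echoed form a set disjoint from it. While that set is nonempty, it is not cohesive, by Proposition 1. One of its members therefore has $b+1$ good incoming neighbors that have echoed, and it echoes within one epoch. So all good agents echo within $n-1$ epochs and accept within $n$ more. ∎

### B. Convergence Analysis

**Lemma 4.** *Let $\mathcal A\subseteq U$, $|U|\le2b$ and $i\notin U$. If $\tau_i(U,q)$ is formed, it lists exactly the true derivatives at $q$ of the agents in $R_i(U)$. It is formed within $n-1$ epochs after all good agents have probed $q$.*

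*Proof.* Only tables of good agents are used. By induction on $r$, the level-$r$ table lists the true derivatives of the agents at distance at most $r$ to $i$ in $G-U$. It is formed within $r$ epochs after all good agents have probed $q$. ∎

*Proof of Theorem 3.* Let $\mathcal X=[0,1]$ and write $Y(\kappa(\mathcal A))=[y_-,y_+]$. The test has two properties.

(T1) A good agent raises $q$ only if $q\le y_+$.

(T2) If $q<y_-$ and all good agents have probed $q$, then they all raise $q$ within $n-1$ epochs.

For (T1), take $B=\mathcal A$ in the test. By Lemma 4, the derivatives on some $R_i(\mathcal A\cup C)$ have a negative sum. This set has at least $\kappa(\mathcal A)$ members, so (2) applies. For (T2), take $C=\mathcal A$ for every $B$. Lemma 4 shows that the table is formed, and (2) shows that its sum is negative.

By (F3), all good agents eventually accept the same flags. Their estimates therefore increase to a common supremum $x^\ast$. By (F1) and (T1), no estimate exceeds $y_+$.

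If $y_-=0$, all estimates lie in $[y_-,y_+]$. Otherwise let $q_k$ be the largest multiple of $2^{-k}$ strictly below $y_-$. We claim that all good estimates are at least $q_k$ after $2nk$ epochs. This is clear for $q_0=0$.

Suppose the claim holds for $k-1$, and put $e=2n(k-1)$. We may assume $q_k=q_{k-1}+2^{-k}$, since otherwise $q_k=q_{k-1}$. There are two cases.

- Some good estimate is at least $q_k$ at the end of epoch $e+1$. By (F3), all are by the end of epoch $e+2n$.
- All good estimates lie in $[q_{k-1},q_k)$ throughout epoch $e+1$. Each good agent takes a step in this epoch, with step number at least $e+1\ge k$. So all have probed $q_k$ by its end. By (T2) and (F2), all accept $q_k$ by the end of epoch $e+2n$.

This proves the claim. After $e$ epochs, therefore,

$$y_--2^{-\lfloor e/(2n)\rfloor}\le x_i\le y_+.$$

Hence $x^\ast\in Y(\kappa(\mathcal A))$, and Lemma 1 gives the theorem for bounded $\mathcal X$.

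For unbounded $\mathcal X$, fix an increasing homeomorphism $\psi$ from $[0,1]$ onto the closure of $\mathcal X$ in $[-\infty,\infty]$. The agents evaluate derivatives at $\psi(q)$ and report $\psi(x_i)$, or a fixed point of $\mathcal X$ while that value is infinite. The argument used the costs only through (2), so it applies to the interval $\psi^{-1}(Y(\kappa(\mathcal A)))$. The reported estimates converge to a common point of $Y(\kappa(\mathcal A))$ by continuity. ∎

*Proof of Corollary 1.* By Lemma 3, it suffices to verify (T1) and (T2) for $Y(\widetilde\gamma)$. Assumption 1 implies $d_i\ge2b+1$ [1]. Let $h_1\le\dots\le h_m$ be the sorted values at $i$, where $m=d_i+1$.

Suppose $\sum_{j=b+1}^{m-b}h_j<0$. Then $h_{b+1}<0$, so $\sum_{j=\phi_i+1}^{m-b}h_j<0$. The $j$-th smallest entry belonging to a good agent is at most $h_{j+\phi_i}$. Thus the $m-b-\phi_i\ge\widetilde\gamma$ smallest good entries have arrived and have a negative sum. Now (2) gives (T1).

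All good values arrive within one epoch after all good agents have probed $q$. If the trimmed sum is then nonnegative, the symmetric argument shows that the $m-b-\phi_i$ largest good values have a nonnegative sum. By (2), $q\ge y_-(\widetilde\gamma)$. This proves (T2). ∎

### C. Certified Accuracy

*Proof of Theorem 4.* Let $\mathcal X=[0,1]$ and $Y(\rho(\mathcal A))=[y_-,y_+]$. We show by induction that all good values $x_i[t]$ are computed, are multiples of $2^{-t}$ in $(0,1)$, differ by at most $2^{-t}$, and lie in

$$J_t=[y_--2^{-t},\,y_++2^{-t}].$$

This holds for $t=1$. Assume it for $t$.

In step 1, every good agent probes every good value $x_i[t]$. By Lemma 4, the condition in step 2 eventually holds with $F=\mathcal A$. So each good agent $i$ completes step 2 with some $F$, possibly different from $\mathcal A$.

Apply Lemma 4 to $F\cup\mathcal A$. For every $C\not\ni i$, the number $s(\mathcal A,C)=s(C,\mathcal A)$ is a sum of true derivatives of good agents. The index set contains $S(F\cup\mathcal A)\cap S(F\cup C)$, so it has at least $\rho(\mathcal A)$ members.

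If $i$ moves right, then $s(\mathcal A,C)\le0$ for some $C$, so $q\le y_+$ by (2). Together with $q\ge y_--2^{-t}$, this gives $z_i\in J_{t+1}$. If $i$ moves left, then $s(B,\mathcal A)>0$ for some $B$. Hence $q\ge y_-$, and again $z_i\in J_{t+1}$.

The good $z_i$ are multiples of $2^{-t-1}$ in $(0,1)$. By Theorem 2, step 4 terminates. The rounded outputs stay in the range of the good $z_i$ and differ by at most $2^{-t-1}$. This completes the induction, and Lemma 1 finishes the proof. ∎

### D. Impossibility

*Proof of Theorem 1.* Translate $\mathcal X$ so that it contains the closed ball of radius $\eta<1/2$ about $0$. Let $H(s)=s^2/2$ for $0\le s\le1$ and $H(s)=s-1/2$ for $s>1$. The cost with *center* $c$ is $L\,H(\|x-c\|)$. For centers in the ball, these costs are admissible. A convex combination of them has the corresponding combination of centers as its unique minimizer.

Let $T$ be $(A\cup B)$-closed. Consider synchronous executions $E_A$ and $E_B$, with fault sets $A$ and $B$ and the same costs on $T$. We *couple them on $T$*, round by round, as follows.

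- In $E_A$, the agents of $A\setminus B$ send to $T$ what they send in $E_B$.
- In $E_B$, the agents of $B\setminus A$ send to $T$ what they send in $E_A$.
- In both, the agents of $A\cap B$ send nothing to $T$.

By induction, each agent of $T$ has the same history in both executions.

(a) Suppose $T$ is $(A\cup B)$-closed, $T'$ is $(A\cup C)$-closed, and they are disjoint. Give all good agents center $c$ in $E_B$ and center $c'\ne c$ in $E_C$. In $E_A$, give $T$ center $c$ and all other good agents center $c'$. Couple $E_A$ with $E_B$ on $T$ and with $E_C$ on $T'$. The two couplings prescribe messages to disjoint sets, so they are compatible. In $E_A$, estimates in $T$ tend to $c$ and estimates in $T'$ tend to $c'$, contradicting agreement.

(b) Let $T=S(A\cup B)$ have size $\kappa(A)$, and give it center $0$. Give the other good agents center $\eta$ in $E_A$ and center $-\eta$ in $E_B$. Couple the executions on $T$. By $E_B$, an estimate in $T$ has upper limit at most $0$. If $\gamma_A>|T|$, every admissible vector in $E_A$ puts weight at least $\beta_A$ outside $T$. The same estimate then has lower limit at least $\beta_A\eta$, a contradiction.

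(c) Choose $F$ and $B$ so that $K=S(F\cup A)\cap S(F\cup B)$ has size $\rho(A)$. Consider an execution in which $F$ is faulty and silent. Assign center $0$ on $K$, center $\eta$ on $S(F\cup A)\setminus K$, and center $-\eta$ elsewhere. A fixed agent $i\in K$ commits to some $x$ after finitely many events.

Now let $A$ be faulty, keep center $0$ on $K$, and give every other good agent center $\eta$. Replay those events at the agents of $S(F\cup A)$, whose costs are unchanged. Every message they received from outside this set came from $A$, so the adversary can supply it. Delay all other good agents until $i$ commits, and then continue fairly. Agent $i$ again commits to $x$. If $\gamma_A>|K|$, this forces $x\ge\beta_A\eta-\varepsilon$.

Repeat the replay on $S(F\cup B)$, with $B$ faulty and center $-\eta$ outside $K$. This forces $x\le\varepsilon$. The two bounds conflict when $\varepsilon<\beta_A\eta/2$. ∎

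### E. General Dimension

*Proof of Theorem 5.* By Theorem 1(a), Assumption 2 holds, so Lemmas 2 and 3 apply. Subtract constants so that all costs vanish at a fixed point of $\mathcal X$. By the Arzelà–Ascoli theorem, the normalized admissible costs form a compact metric space $\mathcal K$ in the uniform norm.

Every nonempty compact metric space is a continuous image of $\{0,1\}^{\mathbb N}$. Fix a continuous surjection $\Phi:\{0,1\}^{\mathbb N}\to\mathcal K$. Each good agent $i$ chooses a *name* $a_i$ with $\Phi(a_i)=f_i$. Also fix a continuous surjection $\pi:[0,1]\to\mathcal X$, for example a space-filling curve followed by projection.

*Step 1: candidate sets.* For names $a=(a_u)_{u\in S(B)}$, define $Z_B(a)$ as follows. Give each $u\in S(B)$ the cost $\Phi(a_u)$. Then intersect the sets $X(\beta_B,\gamma_B)$, for fault set $B$, over all choices of costs in $\mathcal K$ for the remaining good agents.

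Admissible weights form a compact set, and a limit of minimizers minimizes the uniform limit of the objectives. Hence $\{(a,x):x\in Z_B(a)\}$ is compact. For a tuple $\sigma$ of prefixes of a common finite length, let $Z_B(\sigma)$ be the union of $Z_B(a)$ over all extensions $a$. These sets are compact. They decrease to $Z_B(a)$ along the prefixes of $a$.

*Step 2: the algorithm.* Agent $i$ has a write-once register $m_i(P,j)$ for each walk $P$ in $G$ ending at $i$ and each $j\ge1$. At its $j$-th step, it writes bit $j$ of $a_i$ in the register of the trivial walk. It announces every write. When $w\in\mathcal N_i$ announces a bit for $(P,j)$, with $P$ ending at $w$, agent $i$ copies it to $m_i(Pi,j)$.

For each $B\not\ni i$ and $u\in S(B)$, fix a path from $u$ to $i$ in $G-B$. Let $\sigma=(\sigma_u)_{u\in S(B)}$ have length $k$. Agent $i$ *endorses* $(B,\sigma)$ if both of the following hold at some time after its $k$-th step.

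1. For each $u\in S(B)$, the first $k$ registers of the fixed path from $u$ contain $\sigma_u$.
2. We have $m_i(QP,j)=m_i(QP',j)$, with both sides possibly empty. Here $j\le k$, the walks $P,P'$ lead from a common agent to $i$ in $G-B$, the walk $Q$ leads to that agent in $G$, and all three have length at most $k$.

Agent $i$ raises flag $(B,\sigma)$ once it confirms "has endorsed $(B,\sigma)$". By (F1), Lemma 2 and Assumption 2, any two accepted flags have a common good endorser. Registers are write-once, so the accepted tuples for each $B$ are nested.

Let $\sigma^B$ be the longest tuple that $i$ has accepted for $B$, initially empty, and let $k_B$ be its length. Agent $i$ takes the least $\ell\ge0$ for which

$$Z=\mathcal X\cap\bigcap_{B:\,k_B\ge\ell}Z_B(\sigma^B)\tag{3}$$

is nonempty. Its estimate is $\pi(\min\pi^{-1}(Z))$.

By (F3), the limits $\bar\sigma^B$ and their lengths $\bar k_B\le\infty$ are the same at all good agents. Good agents copy registers faithfully, and any finite set of registers eventually stops changing. So for $B=\mathcal A$, every good agent endorses exactly the prefixes of the true names. Hence $\bar k_{\mathcal A}=\infty$ and

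$$Z_{\mathcal A}(\bar\sigma^{\mathcal A})\subseteq X(\beta_{\mathcal A},\gamma_{\mathcal A}).\tag{4}$$

*Step 3: the sets $Z_B(\bar\sigma^B)$ with $\bar k_B=\infty$ have a common point.* The walks ending at an agent form a tree, in which the children of a walk extend it backwards by one edge. If each walk is labeled with a cost, we can run the given synchronous algorithm on this tree. Each node runs the program of the first agent of its walk and receives messages from its children.

Call labeled trees $(\mathcal T_u)_{u\in T}$ *$B$-coherent* if $T$ is $B$-closed and, for $u\in T$ and $w\in\mathcal N_u\setminus B$, the subtree of $\mathcal T_u$ at the child $w$ equals $\mathcal T_w$. For such a family and any costs outside $T$, there is a synchronous execution with fault set $B$ in which each $u\in T$ behaves as the root of $\mathcal T_u$. Indeed, let each faulty neighbor of $u$ send what the corresponding child sends, and use induction on rounds.

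For good $i$, label each walk $P$ by $\Phi$ of the final contents of $(m_i(P,j))_{j\ge1}$, reading empty registers as $0$. The resulting trees $\mathcal T_i$ are $\mathcal A$-coherent, so their root estimates approach each other. By compactness, they converge to a common point $x^\circ$ along some subsequence of rounds.

Suppose $\bar k_B=\infty$. Some good $i\notin B$ endorses arbitrarily long prefixes of $\bar\sigma^B$. Every equality in condition 2 then holds at arbitrarily late times, and hence for the final contents. So the subtree of $\mathcal T_i$ at a walk in $G-B$ depends only on its first agent $u$. Call this subtree $\mathcal T'_u$.

The family $(\mathcal T'_u)_{u\in R_i(B)}$ is $B$-coherent and has $\mathcal T'_i=\mathcal T_i$. All its root estimates therefore tend to $x^\circ$ along the same subsequence. Its subfamily indexed by $S(B)$ is also $B$-coherent, with root costs $\Phi(\bar\sigma^B_u)$. Apply the synchronous guarantee to this subfamily, with arbitrary costs outside $S(B)$. This gives $x^\circ\in Z_B(\bar\sigma^B)$.

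*Step 4: convergence.* By Step 3, the intersection (3) for the limit data is nonempty once $\ell$ exceeds every finite $\bar k_B$. Let $\ell^\ast$ be the least $\ell$ for which it is nonempty, and call that intersection $Z^\ast$.

At each good agent, the index sets $\{B:k_B\ge\ell\}$ for $\ell\le\ell^\ast$ eventually equal their limits. From then on, the corresponding compact intersections decrease to their limits. Those with $\ell<\ell^\ast$ become empty after finitely many events, while the one for $\ell^\ast$ always contains $Z^\ast$.

So the agent eventually always selects $\ell^\ast$, and its set $Z$ decreases to $Z^\ast$. Then $\min\pi^{-1}(Z)$ increases to $\min\pi^{-1}(Z^\ast)$. All good estimates converge to $\pi(\min\pi^{-1}(Z^\ast))$, which lies in $X(\beta_{\mathcal A},\gamma_{\mathcal A})$ by (4). ∎

## VII. Discussion

For scalar costs under the 3-reach condition, the optimal number of substantially weighted good agents in the limit is $\kappa(\mathcal A)$, with or without synchrony. If asynchronous agents on a known graph must certify their accuracy on a bounded interval, it is $\rho(\mathcal A)$.

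These guarantees use more resources than the algorithm of [1]. The agents know $n$ and keep state for past probes. In Algorithm 1, faulty agents can also provoke extra relaying by inventing flags, although they cannot do so in the local variant.

**Open problems:**

- Can $\kappa(\mathcal A)$ be attained asynchronously with work polynomial in both $n$ and $b$?
- Algorithm 2 uses knowledge of $G$. What is the best certifiable $\gamma$ without it?
- Theorem 5 gives no rate and does not address certification. What can deterministic asynchronous algorithms certify when $d\ge2$?
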